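# Beylkin's operator and estimation of density derivatives with non-smooth Daubechies wavelets

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu and Wang estimated a density derivative $f^{(m)}$ of smoothness $s$ through Beylkin's operator, using wavelets with more than $s+m$ continuous derivatives. We ask whether the wavelet has to be differentiable at all. For Daubechies wavelets of order $N\geqslant2$, the operator is given by a linear system. Smoothness guarantees that this system is uniquely solvable only for $m$ up to about $0.415N$. By a 2-adic argument, we prove unique solvability for all $m\leqslant 2N-2-\log_2N$. The same holds for all $m\leqslant 2N-1$ when $3\leqslant N\leqslant1500$, and for almost every $N$. As a consequence, let $m\leqslant N$, $(N,m)\neq(2,2)$ and $1\leqslant p<\infty$, and consider densities on a fixed interval with $f^{(m)}\in B^s_{r,q}(\mathbb R)$. For $r\geqslant p$, the linear estimator attains the optimal $L_p$ rate if $\frac1r<s<N$, and does not if $s>N$. For $\frac1r<s<N$, a thresholded version is optimal for every $r$ except one critical value.

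**Keywords** wavelet estimators, density derivative, Daubechies wavelets, connection coefficients, optimality, Besov spaces

**MSC(2020)** 42C40, 62G07, 62G20, 11A07

## 1 Introduction

Wavelet estimators of a density derivative are usually obtained by differentiating the wavelet. This is expensive, because a compactly supported wavelet gains smoothness very slowly as its filter grows.

Let $X_1,\ldots,X_n$ be i.i.d. with density $f$, and let $m\geqslant1$ be an integer. We write $\mathcal F^s_r$ for the set of densities supported in a fixed compact interval $I$ and satisfying one of the following conditions:

- $\|f\|_{B^{s+m}_{r,q}(\mathbb R)}\leqslant L$, where $1\leqslant r,q\leqslant\infty$ and $s>\frac1r$ (the *Besov case*);
- $\|f\|_{W^{s+m}_{r}(\mathbb R)}\leqslant L$, where $1\leqslant r<\infty$ and $s$ is a positive integer (the *Sobolev case*).

Throughout, $I$ and $L$ are sufficiently large, $1\leqslant p<\infty$ and $s'=s-(\frac1r-\frac1p)_+$. The notation $u\lesssim v$ means $u\leqslant Cv$, with $C$ independent of $n$ and of the level and position indices. We write $u\sim v$ if $u\lesssim v\lesssim u$.

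Let $\varphi$ be an orthonormal scaling function with wavelet $\psi$. Put $\varphi_{jk}(x)=2^{j/2}\varphi(2^jx-k)$ and $P_jf=\sum_k\langle f,\varphi_{jk}\rangle\varphi_{jk}$. Prakasa Rao [16] estimated $f^{(m)}$ from the averages of $\varphi_{jk}^{(m)}(X_i)$. Liu and Wang [14] started instead from the density estimator $f_n^{\rm lin}=\sum_k\big(\frac1n\sum_i\varphi_{jk}(X_i)\big)\varphi_{jk}$ and applied Beylkin's operator [1]:

$$f^{\rm lin}_{n,m}=\mathcal P^m_jf_n^{\rm lin},\qquad \mathcal P_j^m=P_j\frac{d^m}{dx^m}P_j .$$

For $p\geqslant 2$ and $\varphi\in C^t$ with $t>s+m$, they obtained

$$\sup_{f\in\mathcal F^s_r}E\|f^{\rm lin}_{n,m}-f^{(m)}\|_p\lesssim n^{-\frac{s'}{2(s'+m)+1}}.\tag{1.1}$$

They also showed [14, Theorems 3.3 and 4.3] that, in the Besov case, every estimator $f_{n,m}$ satisfies

$$\sup_{f\in\mathcal F^s_r}E\|f_{n,m}-f^{(m)}\|_p\gtrsim\max\bigg\{n^{-\frac{s}{2(s+m)+1}},\ \Big(\frac{\ln n}{n}\Big)^{\frac{s-1/r+1/p}{2(s+m-1/r)+1}}\bigg\}.\tag{1.2}$$

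The first of these bounds holds in the Sobolev case too [14, Theorem 3.5]. Their test densities have a common compact support, so the bounds apply to our classes. The later wavelet estimators known to us, such as [2, 19], also use derivatives of the basis functions.

Now let $N\geqslant2$, and put

$$y=\frac{2-z-z^{-1}}4,\qquad A(y)=\sum_{i=0}^{N-1}\binom{N-1+i}{i}y^i,\qquad a(z)=\sum_ka_kz^k=(1-y)^NA(y).$$

From now on, $\varphi=\sum_{k=0}^{2N-1}h_k\varphi_{1k}$ is a real Daubechies scaling function of order $N$ with any choice of phase, so that $\sum_ih_ih_{i+k}=2a_k$. Then $\varphi$ is continuous and compactly supported, $\psi$ has exactly $N$ vanishing moments, and $P_j$ reproduces the polynomials of degree less than $N$ [4]. The smoothness of $\varphi$ is asymptotically $(1-\frac12\log_23)N\approx0.2075N$ [18]. Hence the hypothesis of (1.1) asks for $N$ of size about $4.8(s+m)$.

Unlike Prakasa Rao's estimator, however, $f^{\rm lin}_{n,m}$ never evaluates a derivative of $\varphi$. Indeed,

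$$\mathcal P^m_jf=2^{jm}\sum_k\Big(\sum_lc_l\langle f,\varphi_{j,k-l}\rangle\Big)\varphi_{jk},\tag{1.3}$$

and the connection coefficients $c_l=\int\varphi(x-l)\varphi^{(m)}(x)dx$ are computed from Beylkin's system

$$c_l=2^{m+1}\sum_ka_kc_{2l-k}\quad(l\in\mathbb Z),\qquad\sum_ll^mc_l=(-1)^mm!.\tag{1.4}$$

The first equation says exactly that $P_j\mathcal P^m_{j+1}P_j=\mathcal P_j^m$, and the second is a normalization. Neither involves smoothness. For $1\leqslant m\leqslant 2N-1$, we call $(N,m)$ *admissible* if (1.4) has exactly one finitely supported solution. In that case we take (1.3) as the definition of $\mathcal P_j^m$. This raises a natural question: *does the estimator of Liu and Wang exist, and is it still optimal, when $\varphi^{(m)}$ does not exist?*

Beylkin [1, Section 4] proved admissibility when $\int|\xi|^m|\hat\varphi(\xi)|^2d\xi<\infty$; see also [9, Section 11]. For large $N$, this covers $m$ up to about $0.415N$. He also observed that for $N=2$ the system has no solution when $m=2$, although it has one when $m=3$. So existence beyond the smooth range is not automatic, and we know of no earlier result on it for general $N$.

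Our main result (see Theorem 2.4) is that $(N,m)$ is admissible whenever

$$2^m\ \text{divides}\ (2N-2)!,\qquad\text{in particular whenever}\quad m\leqslant2N-2-\log_2N.\tag{1.5}$$

The proof is arithmetic. We bound the 2-adic valuation of an eigenvalue, where the analytic approach bounds its modulus. Reduction modulo odd primes then settles the remaining values of $m$ for $N\leqslant1500$, where $(2,2)$ is the only failure, and for all $N$ outside a set of density zero. We do not settle those values for every $N$.

For an admissible pair, we find the exact order $\sigma$ at which $f^{\rm lin}_{n,m}$ saturates. It satisfies

$$\min\{N,\,2N-2\lfloor m/2\rfloor\}\leqslant\sigma\leqslant N.\tag{1.6}$$

The bound (1.1) holds for $s<\sigma$, and no deterministic choice of $j$ gives a rate better than $n^{-\sigma/(2(\sigma+m)+1)}$ (see Theorems 3.3 and 4.1). Thus for $m\leqslant N$ and $(N,m)\neq(2,2)$, the hypothesis $\varphi\in C^t$, $t>s+m$, can be replaced by $N>s$. Finally, for $s<\sigma$ the same wavelets give a nonlinear estimator which attains (1.2) in the Besov case whenever $r\neq\frac{(2m+1)p}{2(s+m)+1}$ (see Theorem 5.1).

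## 2 Beylkin's operator

This section deals with the solvability of (1.4). We first turn it into an eigenvalue problem, and then study that problem at the prime 2 and at the odd primes between $N$ and $2N$.

Put $\nu=N-1$ and $b(z)=A(y)$. Let $\Lambda_d$ be the space of Laurent polynomials with exponents in $[-d,d]$. The substitution $z\mapsto-z$ sends $y$ to $1-y$, and $z\mapsto z^2$ sends $y$ to $4y(1-y)$. Daubechies' identity [4, Section 6.1] reads

$$a(z)+a(-z)=(1-y)^NA(y)+y^NA(1-y)=1.\tag{2.1}$$

Define the transition operator $T_a$ on Laurent polynomials by

$$(T_au)(z^2)=a(z)u(z)+a(-z)u(-z),$$

and define $T_b$ in the same way. Since $T_b\Lambda_d\subseteq\Lambda_{\lfloor(d+\nu)/2\rfloor}$, the space $\Lambda_\nu$ is invariant under $T_b$ and contains every eigenvector with a nonzero eigenvalue.

The passage from $T_a$ to $T_b$ in the next lemma is a standard device (see, e.g., [17]). For $m=1$, the estimate (2.2) is the superconvergence studied in [1, 13, 15].

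**Lemma 2.1.** *Let $1\leqslant m\leqslant2N-1$. Then $(N,m)$ is admissible if and only if $2^{2N-m}$ is not an eigenvalue of $T_b$. In that case the $c_l$ are rational, and*

$$\sum_lc_l\mathrm e^{-lt}=t^m+O\big(t^{m+2N-2\lfloor m/2\rfloor}\big),\qquad t\to0.\tag{2.2}$$

*Proof.* The definitions and (2.1) give, for each Laurent polynomial $u$,

$$T_a(y^Nu)=4^{-N}y^NT_bu,\qquad(T_au)(\mathrm e^{-2t})=u(\mathrm e^{-t})+O(t^{2N}).\tag{2.3}$$

Also, $u(\mathrm e^{-t})=O(t^{2N})$ if and only if $y^N$ divides $u$.

Let $R(z)=\sum_lc_lz^l$. Then (1.4) says that $2^mT_aR=R$ and that the coefficient of $t^m$ in $R(\mathrm e^{-t})$ is 1. By (2.3), the first condition implies $R(\mathrm e^{-2t})=2^mR(\mathrm e^{-t})+O(t^{2N})$, so all other coefficients of order less than $2N$ vanish. Hence (1.4) is equivalent to

$$2^mT_aR=R,\qquad R(\mathrm e^{-t})=t^m+O(t^{2N}).\tag{2.4}$$

Solving a Vandermonde system, one finds $R_0\in\Lambda_N$ with rational coefficients which satisfies the second condition. By (2.3), $R_0-2^mT_aR_0=y^Nv$ for some $v\in\Lambda_\nu$. So the solutions of (2.4) are the Laurent polynomials $R_0+y^Nu$ with

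$$2^{m-2N}T_bu-u=v.$$

If $2^{2N-m}$ is not an eigenvalue of $T_b$, this equation has a rational solution in $\Lambda_\nu$ and no other solution. Otherwise it has either no solution or infinitely many.

Finally, $((-1)^mc_{-l})_l$ solves (1.4) whenever $(c_l)_l$ does. By uniqueness, $R(\mathrm e^{-t})$ is an odd function when $m$ is odd. The remainder in (2.4) is then $O(t^{2N+1})$, and (2.2) follows. □

Suppose that $2^k$ is an eigenvalue of $T_b$, where $k\geqslant1$. The operator $T_b$ has a rational matrix and commutes with $u(z)\mapsto u(z^{-1})$. Therefore it has an eigenvector $(z-z^{-1})^\epsilon U(y)$, where $\epsilon\in\{0,1\}$, $\deg U\leqslant\nu-\epsilon$, and $U\in\mathbb Z[y]$ is primitive (its coefficients have no common factor). The eigenvalue equation becomes

$$2^k(2-4y)^\epsilon\,U(4y(1-y))=A(y)U(y)+(-1)^\epsilon A(1-y)U(1-y).\tag{2.5}$$

Let $w$ be the sum of the binary digits of $\nu$, so that $1\leqslant w\leqslant\log_2N$. By Legendre's formula, $w$ is the exponent of 2 in $\gamma=\binom{2\nu}{\nu}$, the leading coefficient of $A$. The following lemma is the main step.

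**Lemma 2.2.** *If $k\geqslant 1$, $\epsilon$ and $U$ are as in (2.5), then $\deg U<\nu$. Moreover, either $k\leqslant w-1$, or $k=w+1$ and $\epsilon=0$.*

*Proof.* If $\deg U=\nu$, then $\epsilon=0$, and the leading coefficients in (2.5) give $2^k(-4)^\nu=2\gamma$. This is impossible, since $2\gamma\leqslant4^\nu$. Hence $\deg U<\nu$.

Let $\mathbb Z_{(2)}$ be the ring of rationals with odd denominator. Divisibility by powers of 2 will refer to this ring. Consider the monic polynomial

$$G(x)=\frac{2^\nu}{\gamma}A\Big(\frac x2\Big)=\sum_{i=0}^\nu g_ix^{\nu-i},\qquad g_i=\frac{2\nu(2\nu-2)\cdots(2\nu-2i+2)}{2\nu(2\nu-1)\cdots(2\nu-i+1)}.$$

Each even factor of the denominator occurs in the numerator. After these are cancelled, $\lfloor i/2\rfloor$ even factors remain in the numerator. Since $g_0=g_1=1$, it follows that

$$G\in\mathbb Z_{(2)}[x],\qquad G\equiv x^{\nu-1}(x+1)\pmod 2.$$

For any $F\in\mathbb Z[x]$, let $H=H_0+H_1x+\cdots$ be the quotient in the Euclidean division of $x^NF$ by $G$. Because $G$ is monic, $H\in\mathbb Z_{(2)}[x]$ and the division can be reduced modulo 2. This gives $x^2F\equiv(x+1)H+F(1)$, whence

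$$H_0\equiv H_1\equiv F(1)\pmod2.\tag{2.6}$$

Now take $F(x)=(2-2x)^\epsilon U(2x-x^2)$, so that the left side of (2.5) is $2^kF(2y)$. Multiplying (2.5) by $y^N$ and using (2.1), one obtains

$$y^NF(2y)\equiv(-1)^\epsilon2^{-k}U(1-y)\pmod{A(y)}\quad\text{in }\mathbb Q[y].$$

The right side has degree less than $\nu$, so it is the remainder of $y^NF(2y)$ on division by $A(y)$. By the definitions of $G$ and $H$, the quotient is $H(2y)/(2\gamma)$. Therefore

$$(-1)^\epsilon2^{1-k}\gamma\,U(1-y)=2\gamma\,y^NF(2y)-H(2y)A(y).\tag{2.7}$$

Since $U(1-y)$ is primitive, the smallest 2-adic valuation of a coefficient on the left is $w+1-k$. The right side lies in $\mathbb Z_{(2)}[y]$. Hence $k\leqslant w+1$.

Because $4\mid2\gamma$, the identity (2.7) gives $k\leqslant w-1$ as soon as $4\mid H(2y)$. It remains to verify this divisibility when $\epsilon=1$, and when $\epsilon=0$ and $k\leqslant w$.

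If $\epsilon=1$, then $F/2\in\mathbb Z[x]$ vanishes at 1. Applying (2.6) to $F/2$ shows that $H/2$ lies in $\mathbb Z_{(2)}[x]$ and has an even constant term. So $4\mid H(2y)$.

If $\epsilon=0$ and $k\leqslant w$, then $2^{1-k}\gamma$ is even. Setting $y=0$ in (2.7) gives $H_0=-2^{1-k}\gamma\,U(1)$, so $H_0$ is even. By (2.6), $H_1$ and $U(1)=F(1)$ are even as well. Then $4\mid H_0$, and again $4\mid H(2y)$. □

**Lemma 2.3.** *Let $k$, $\epsilon$ and $U$ be as in (2.5). Let $\ell$ be an odd prime with $N\leqslant\ell\leqslant2N-1$, and put $d=\ell-N$. Then $2^{k+i}\equiv1\pmod\ell$ holds either for $i=2d-1$, or for some $i$ with $0\leqslant i<2d$ and $i\equiv\epsilon\pmod2$.*

*Proof.* We work over $\mathbb F_\ell$. The polynomial $A$ is the Taylor polynomial of degree $N-1$ of

$$(1-y)^{-N}=(1-y)^d(1-y^\ell)^{-1}.$$

Since $d\leqslant N-1<\ell$, one has $A=(1-y)^d$. The primitive polynomial $U$ remains nonzero, and (2.5) becomes

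$$2^k(2-4y)^\epsilon U(4y(1-y))=(1-y)^dU(y)+(-1)^\epsilon y^dU(1-y).$$

Comparing degrees gives $\deg U\leqslant d-\epsilon$. Let $\mu$ be the order of $U$ at 0. If $\mu<d$, the coefficients of $y^\mu$ give $2^{k+\epsilon+2\mu}=1$, and we take $i=\epsilon+2\mu$. Otherwise $\epsilon=0$ and $U$ is a constant multiple of $y^d$. In that case the equation reduces to $2^k4^d=2$. □

Put $M_N=2N-2-w$. This is the exponent of 2 in $(2N-2)!$, so it is nondecreasing in $N$. Call $N$ *exceptional* if $(N,m)$ fails to be admissible for some $1\leqslant m\leqslant2N-1$.

We shall use two published results on primes. Heath-Brown [11] proved that consecutive primes $\ell_i$ satisfy

$$\sum_{\ell_i\leqslant X}(\ell_{i+1}-\ell_i)^2=O(X^{23/18+\delta})\quad\text{for each }\delta>0.\tag{2.8}$$

Hooley [12] proved, under the Riemann hypothesis for Dedekind zeta functions (GRH), that the number of primes up to $X$ having 2 as a primitive root is asymptotic to a positive constant times $X/\ln X$.

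**Theorem 2.4.** *Let $N\geqslant2$ and $1\leqslant m\leqslant2N-1$.*

(i) *The pair $(N,m)$ is admissible if $m\leqslant M_N$. This includes all $m\leqslant2N-2-\log_2N$, and all $m\leqslant N$ except $(N,m)=(2,2)$.*

(ii) *For $N\leqslant1500$, the only pair which is not admissible is $(2,2)$.*

(iii) *For each $\delta>0$, the number of exceptional $N\leqslant X$ is $O(X^{23/24+\delta})$.*

(iv) *Under GRH, only finitely many $N$ are exceptional.*

*Proof.* If $(N,m)$ is not admissible, then (2.5) holds with $k=2N-m$, by Lemma 2.1. Lemma 2.2 gives $k\leqslant w+1$, that is, $m>M_N$. Since $w\leqslant\log_2N$, $M_2=1$, and $w\leqslant N-2$ for $N\geqslant3$, this proves (i).

Next, $N$ is not exceptional if there is a prime $\ell>N$ such that the multiplicative order of 2 modulo $\ell$ satisfies

$$\operatorname{ord}_\ell2>2(\ell-N)+w.\tag{2.9}$$

Indeed, (2.9) forces $\ell<2N$. If $N$ were exceptional, Lemmas 2.2 and 2.3 would give $2^{k+i}\equiv1\pmod\ell$ with $1\leqslant k+i\leqslant w+2(\ell-N)$, contradicting (2.9).

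When 2 is a primitive root modulo $\ell$, condition (2.9) just says $\ell\leqslant M_N$. Under GRH, Hooley's theorem provides such a prime in $(N,M_N]$ for all large $N$. This proves (iv).

To prove (iii), put $Y=X^{23/72}$ with $X$ large, and locate each $N\leqslant X$ in a gap $[\ell_i,\ell_{i+1})$. By (2.8), the gaps longer than $Y$ contain $O(X^{23/18+\delta}/Y)=O(X^{23/24+\delta})$ integers. If an exceptional $N$ lies in a gap of length at most $Y$, then (2.9) fails for $\ell=\ell_{i+1}$, so $\operatorname{ord}_\ell2\leqslant3Y$. Such a prime divides $\prod_{1\leqslant u\leqslant3Y}(2^u-1)$, which has at most $9Y^2$ prime factors. These gaps therefore contain at most $9Y^3=9X^{23/24}$ integers.

For (ii), consider the following table.

| $N_0$ | 8 | 11 | 13 | 19 | 29 | 53 | 101 | 197 | 389 | 773 |
|---|---|---|---|---|---|---|---|---|---|---|
| $M_{N_0}$ | 11 | 18 | 22 | 34 | 53 | 101 | 197 | 389 | 773 | 1541 |
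| $\ell$ | 11 | 13 | 19 | 29 | 53 | 101 | 197 | 389 | 773 | 1523 |

Each $\ell$ is a prime congruent to $\pm3$ modulo 8, so 2 is a quadratic nonresidue. Each $\ell-1$ has a single odd prime divisor $\ell'$, and $(\ell-1)/\ell'\in\{2,4\}$ except for $\ell=19,101,197$. For these three primes, $2^{(\ell-1)/\ell'}$ is congruent to $7,95,104$, respectively. Hence 2 is a primitive root in every column. Since $\ell\leqslant M_{N_0}$, each column covers $N_0\leqslant N<\ell$, and the table covers $8\leqslant N\leqslant1522$.

For $3\leqslant N\leqslant7$, Lemma 2.2 leaves eight pairs $(N,k)$. Lemma 2.3 excludes seven of them, with the primes listed below. For $(6,3)$ we use that $\epsilon=0$.

| $(N,k)$ | (3,2) | (4,1) | (5,2) | (6,1) | (6,3) | (7,1) | (7,3) |
|---|---|---|---|---|---|---|---|
| $\ell$ | 3 | 5 | 5 | 7 | 11 | 11 | 7 |
| $\operatorname{ord}_\ell2$ | 2 | 4 | 4 | 3 | 10 | 10 | 3 |
| possible $k+i$ | 1 | 1, 2 | 1 | 1, 2 | 3, 5, 7, 9, 11, 12 | 1, …, 8 | 2 |

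The eighth pair is $(4,3)$, where $\epsilon=0$ and $\deg U\leqslant2$. For $N=4$, the matrix of $T_b$ on the span of $1,y,y^2$ is

$$\begin{pmatrix}36&35&35\\-20&-59/2&-77/2\\0&5/2&15/2\end{pmatrix}.$$

Its characteristic polynomial $\lambda^3-14\lambda^2-217\lambda+1000$ equals $-1120$ at $\lambda=8$, so this pair is excluded too.

For $N=2$, Lemma 2.2 leaves only $k=2$, that is, $m=2$. Here $T_b1=4$, so $(2,2)$ is not admissible. □

**Remark 2.5.** By (2.3), the eigenvalues of $T_a$ on $\Lambda_{2N-1}$ are $1,\frac12,\ldots,2^{1-2N}$, together with those of $4^{-N}T_b$ on $\Lambda_\nu$. So $(N,m)$ is admissible exactly when $2^{-m}$ is an algebraically simple eigenvalue of $T_a$. Theorem 2.4 is therefore also a statement about the subdivision matrix of the $2N$-point Deslauriers–Dubuc scheme, whose mask is $2a$.

## 3 Linear estimations

We now prove (1.1) without differentiating $\varphi$. For the rest of the paper, $(N,m)$ is admissible.

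The function $\sum_lc_l\mathrm e^{-lt}-t^m$ is not identically zero. Let $m+\tau$ be its order at $t=0$, and define

$$\sigma=\min\{N,\tau\}.$$

Then (1.6) follows from (2.2). We shall impose the condition

$$s<\sigma\ \text{ in the Besov case},\qquad s\leqslant\sigma\ \text{ in the Sobolev case}.\tag{H}$$

With $\theta(x)=\sum_lc_l\varphi(x+l)$, the definition (1.3) becomes $\mathcal P_j^mf=2^{jm}\sum_k\langle f,\theta_{jk}\rangle\varphi_{jk}$. This makes sense for locally integrable $f$, and

$$|\mathcal P^m_jf(x)|\lesssim2^{jm}\sup_{|u-x|\leqslant C2^{-j}}|f(u)|.\tag{3.1}$$

Since $\varphi$ is bounded and compactly supported with orthonormal translates, one also has [10, Proposition 8.3]

$$\Big\|\sum_k\beta_k\varphi_{jk}\Big\|_p\sim2^{j(\frac12-\frac1p)}\|\beta\|_p.\tag{3.2}$$

**Lemma 3.1.** *The identity $\mathcal P_j^m\pi=\pi^{(m)}$ holds for every polynomial $\pi$ of degree less than $m+\sigma$. It fails when $\deg\pi=m+\sigma$.*

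*Proof.* By dilation, one may take $j=0$. A change of variables gives $\mathcal P_0^m\pi=P_0\tilde\pi$, where $\tilde\pi=\sum_lc_l\pi(\cdot-l)$. By Taylor's formula, there is $\kappa\neq0$ such that $\tilde\pi=\pi^{(m)}+\kappa\pi^{(m+\tau)}$ whenever $\deg\pi\leqslant m+\tau$. If $\deg\pi<m+\sigma$, then $\tilde\pi=\pi^{(m)}$ has degree less than $N$ and is reproduced by $P_0$.

Let $\deg\pi=m+\sigma$. If $\sigma=N$, then $P_0\tilde\pi$ is orthogonal to $\psi$, while $\pi^{(m)}$ is not. If $\sigma=\tau<N$, then $P_0\tilde\pi=\tilde\pi$ differs from $\pi^{(m)}$ by a nonzero constant. □

The wavelet coefficients of $f$ cannot reflect its smoothness $s+m$ when this exceeds $N$. We therefore expand the differences of consecutive operators. For $j\geqslant1$, the relation $\varphi_{j-1,i}=\sum_kh_{k-2i}\varphi_{jk}$ gives

$$\mathcal P^m_jf-\mathcal P^m_{j-1}f=2^{jm}\sum_ke_{jk}\varphi_{jk},\tag{3.3}$$

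where

$$e_{jk}=\langle f,\zeta_{jk}\rangle,\qquad\zeta_{jk}=\theta_{jk}-2^{-m}\sum_ih_{k-2i}\theta_{j-1,i}.$$

Both $\theta_{jk}$ and $\zeta_{jk}$ are bounded by $C2^{j/2}$ and supported in $I_{jk}=[2^{-j}(k-C),2^{-j}(k+C)]$. At level $j$, only $O(2^j)$ of these intervals meet $I$. By Lemma 3.1 and (3.3), each $\zeta_{jk}$ is orthogonal to all polynomials of degree less than $m+\sigma$.

**Lemma 3.2.** *Assume* (H). *Then, uniformly over $f\in\mathcal F_r^s$,*

$$\|e_{j\cdot}\|_{r_1}\lesssim2^{-j(s+m+\frac12-\frac1{r_1})}\qquad(1\leqslant r_1\leqslant r,\ j\geqslant1),\tag{3.4}$$

$$\|\mathcal P_j^mf-f^{(m)}\|_p\lesssim2^{-js'}\qquad(j\geqslant0).\tag{3.5}$$

*Proof.* Let $g\in W^M_r(\mathbb R)$, where $M$ is an integer with $0\leqslant M\leqslant m+\sigma$. If $M\geqslant1$, subtract from $g$ its Taylor polynomial of degree $M-1$ at $2^{-j}k$. The integral form of the remainder and Hölder's inequality give

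$$|\langle g,\zeta_{jk}\rangle|\lesssim2^{-j(M+\frac12-\frac1r)}\|g^{(M)}\|_{L_r(I_{jk})}.$$

For $M=0$, this is Hölder's inequality alone. The intervals $I_{jk}$ have bounded overlap, so

$$\|\langle g,\zeta_{j\cdot}\rangle\|_r\lesssim2^{-j(M+\frac12-\frac1r)}\|g^{(M)}\|_r.\tag{3.6}$$

In the Sobolev case, take $g=f$ and $M=s+m$. In the Besov case, take $M=m+\sigma$. Since $B^{s+m}_{r,q}$ is the real interpolation space $(L_r,W_r^M)_{(s+m)/M,q}$ [6, Chapter 6], one can write $f=f_0+f_1$ with

$$\|f_0\|_r+2^{-jM}\|f_1^{(M)}\|_r\lesssim2^{-j(s+m)}.$$

Apply (3.6) to $f_0$ with order 0 and to $f_1$ with order $M$. In both cases, (3.4) follows for $r_1=r$. For $r_1<r$, use Hölder's inequality on the $O(2^j)$ nonzero terms.

By (3.2)–(3.4), $\|\mathcal P^m_jf-\mathcal P^m_{j-1}f\|_p\lesssim2^{-js'}$, where $s'>0$. So $\mathcal P_j^mf$ converges in $L_p$ at the rate $2^{-js'}$, and it remains to identify the limit. The assumptions on $s$ imply $f\in C^m$. Let $\pi_x$ be its Taylor polynomial of degree $m$ at $x$. By Lemma 3.1 and (3.1),

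$$\mathcal P^m_jf(x)-f^{(m)}(x)=\mathcal P_j^m(f-\pi_x)(x)\to0.$$

This proves (3.5). □

**Theorem 3.3.** *Let $(N,m)$ be admissible, let $1\leqslant p<\infty$, and assume* (H). *If $2^j\sim n^{\frac1{2(s'+m)+1}}$, then*

$$\sup_{f\in\mathcal F^s_r}E\|f^{\rm lin}_{n,m}-f^{(m)}\|_p\lesssim n^{-\frac{s'}{2(s'+m)+1}}.$$

*Proof.* By (1.3),

$$f^{\rm lin}_{n,m}-\mathcal P^m_jf=2^{jm}\sum_kZ_{jk}\varphi_{jk},\qquad Z_{jk}=\frac1n\sum_{i=1}^n\theta_{jk}(X_i)-\langle f,\theta_{jk}\rangle.\tag{3.7}$$

The densities in $\mathcal F^s_r$ are uniformly bounded, so $E\theta_{jk}^2(X_1)\lesssim1$. For fixed $u\geqslant2$ and $2^j\lesssim n$, Rosenthal's inequality [10, Appendix C] gives

$$E|Z_{jk}|^u\lesssim n^{-u/2}+n^{1-u}2^{j(u/2-1)}\lesssim n^{-u/2}.\tag{3.8}$$

Jensen's inequality extends the final bound to $1\leqslant u<2$. Only $O(2^j)$ of the $Z_{jk}$ can be nonzero, so (3.2) yields

$$E\|f^{\rm lin}_{n,m}-\mathcal P^m_jf\|_p\lesssim2^{j(m+\frac12)}n^{-\frac12}.\tag{3.9}$$

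Adding (3.5) and inserting the value of $2^j$ finishes the proof. □

## 4 Optimality

For $r\geqslant p$, the rate in Theorem 3.3 matches (1.2). We show next that the number $\sigma$ in (H) cannot be increased.

**Theorem 4.1.** *Let $(N,m)$ be admissible and let $1\leqslant p<\infty$. For every compactly supported $C^\infty$ density $f$, there is $c>0$ such that, for all large $n$,*

$$\inf_{j\geqslant0}E\|f^{\rm lin}_{n,m}-f^{(m)}\|_p\geqslant c\,n^{-\frac{\sigma}{2(\sigma+m)+1}}.$$

*Proof.* All functions involved are supported in one bounded interval, so it is enough to treat $p=1$. Constants may depend on $f$. Denote the risk at level $j$ by $\mathcal R_j$. Jensen's inequality and the triangle inequality give

$$\mathcal R_j\geqslant\|\mathcal P^m_jf-f^{(m)}\|_1,\qquad2\mathcal R_j\geqslant E\|f^{\rm lin}_{n,m}-\mathcal P^m_jf\|_1.\tag{4.1}$$

We begin with the bias. Let $\pi_0(x)=x^{m+\sigma}/(m+\sigma)!$ and $\Omega=\mathcal P_0^m\pi_0-\pi_0^{(m)}$. By Lemma 3.1, the continuous function $\Omega$ is 1-periodic and not identically zero. Expanding $f$ at $x$ and using Lemma 3.1 and (3.1), one obtains, uniformly in $x$,

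$$\mathcal P_j^mf(x)-f^{(m)}(x)=2^{-j\sigma}f^{(m+\sigma)}(x)\,\Omega(2^jx)+O(2^{-j(\sigma+1)}).$$

Hence

$$2^{j\sigma}\|\mathcal P_j^mf-f^{(m)}\|_1\longrightarrow\|f^{(m+\sigma)}\|_1\int_0^1|\Omega(x)|dx>0.$$

Moreover, the bias does not vanish at any level. If it vanished at level $j$, then $\langle f^{(m)},\psi_{ik}\rangle=0$ for all $i\geqslant j$ and all $k$. But when $i\to\infty$ and $2^{-i}k\to x$,

$$2^{i(N+\frac12)}\langle f^{(m)},\psi_{ik}\rangle\longrightarrow\frac{f^{(m+N)}(x)}{N!}\int u^N\psi(u)du.$$

This would make $f$ a polynomial, which is impossible. Thus $\mathcal R_j\gtrsim2^{-j\sigma}$ for all $j\geqslant0$, which settles the levels with $2^j\leqslant n^{1/(2(\sigma+m)+1)}$.

The remaining levels are large when $n$ is large. Fix an interval on which $f$ is bounded away from zero. It contains $I_{jk}$ for $\gtrsim2^j$ values of $k$. Since $\|\theta\|_2^2=\sum_lc_l^2>0$ and $|\langle f,\theta_{jk}\rangle|\lesssim2^{-j/2}$, these $k$ satisfy

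$$EZ_{jk}^2\gtrsim n^{-1},\qquad EZ_{jk}^4\lesssim n^{-3}(n+2^j).$$

By Hölder's inequality, $E|Z_{jk}|\geqslant(EZ_{jk}^2)^{3/2}(EZ_{jk}^4)^{-1/2}\gtrsim(n+2^j)^{-1/2}$. Then (4.1), (3.7) and (3.2) give

$$\mathcal R_j\gtrsim2^{j(m+\frac12)}(n+2^j)^{-\frac12}.$$

The right side increases with $2^j$, and it has the required order at $2^j=n^{1/(2(\sigma+m)+1)}$. □

Combining (1.2) and (1.6) with Theorems 2.4(i), 3.3 and 4.1, we obtain the following answer to our question.

**Corollary 4.2.** *Let $N\geqslant 2$, $1\leqslant m\leqslant N$, $(N,m)\neq(2,2)$, $1\leqslant p<\infty$ and $r\geqslant p$. Then $f^{\rm lin}_{n,m}$ is well defined. With the best deterministic choice of $j$, it attains the optimal rate*

(i) *in the Sobolev case, if and only if $s\leqslant N$;*

(ii) *in the Besov case, if $s<N$, and not if $s>N$.*

*For any other admissible pair, the same statements hold with $\sigma$ in place of $N$.*

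**Remark 4.3.** For $(N,m)=(2,3)$, the solution of (1.4) is $(c_{-2},\ldots,c_2)=(\frac12,-1,0,1,-\frac12)$, and $\sigma=2$. So the four-tap scaling function, which is not even $C^1$, estimates $f'''\in W^2_p(\mathbb R)$ at the optimal rate $n^{-2/11}$. For the same class, [14, Theorem 2.6] assumes $\varphi\in C^6$.

## 5 Nonlinear estimations

To treat $r<p$, we threshold the coefficients in (3.3). This reverses the order of operations in [14], where a density estimator is thresholded first and differentiated afterwards. The telescoping in (3.3) is the one behind Beylkin's nonstandard form, which Chen and Meng [3] combined with thresholding in a deterministic setting. Our risk calculation follows Donoho et al. [8], and the thresholds are of the type used by Delyon and Juditsky [5].

Let $\hat e_{jk}=\frac1n\sum_{i=1}^n\zeta_{jk}(X_i)$, $\lambda_j=K\sqrt{(j-j_0)/n}$ and $2^{j_1}\sim n/\ln n$. With $f^{\rm lin}_{n,m}$ taken at level $j_0$, define

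$$f^{\rm non}_{n,m}=f^{\rm lin}_{n,m}+\sum_{j=j_0+1}^{j_1}2^{jm}\sum_k\tilde e_{jk}\varphi_{jk},\qquad\tilde e_{jk}=\hat e_{jk}\mathbf 1_{\{|\hat e_{jk}|>\lambda_j\}}.$$

Put

$$r_*=\frac{(2m+1)p}{2(s+m)+1},\qquad\alpha=\min\Big\{\frac{s}{2(s+m)+1},\ \frac{s'}{2(s+m-1/r)+1}\Big\}.$$

The minimum equals its first entry for $r\geqslant r_*$, and its second entry for $r\leqslant r_*$.

**Theorem 5.1.** *Let $(N,m)$ be admissible, let $1\leqslant p<\infty$, and assume* (H). *Let $K$ be large enough in terms of $\varphi$, $m$, $p$ and $\sup_{f\in\mathcal F^s_r}\|f\|_\infty$.*

(i) *If $j_0=0$, then*

$$\sup_{f\in\mathcal F^s_r}E\|f^{\rm non}_{n,m}-f^{(m)}\|_p\lesssim\begin{cases}(\ln n/n)^\alpha,&r\neq r_*,\\(\ln n)(\ln n/n)^\alpha,&r=r_*.\end{cases}$$

(ii) *If $r>r_*$ and $2^{j_0}\sim n^{\frac1{2(s+m)+1}}$, then*

$$\sup_{f\in\mathcal F^s_r}E\|f^{\rm non}_{n,m}-f^{(m)}\|_p\lesssim n^{-\frac s{2(s+m)+1}}.$$

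*Proof.* If $r>p$, then (3.4) holds with $r_1=p$, and the asserted rates are those for $r=p$. So one may assume $r\leqslant p$.

The moment bound (3.8) holds for $\hat e_{jk}-e_{jk}$ as well. Since $2^{j/2}\lambda_j\lesssim K$ for $j\leqslant j_1$, Bernstein's inequality [10, Appendix C] gives, for large $K$,

$$P\Big(|\hat e_{jk}-e_{jk}|>\frac{\lambda_j}2\Big)\leqslant2\exp\Big(-\frac{cK^2(j-j_0)}{1+K}\Big)\leqslant2\cdot2^{-2p(m+1)(j-j_0)}.$$

On this event, $|\tilde e_{jk}-e_{jk}|\leqslant3|\hat e_{jk}-e_{jk}|$. On its complement, $|\tilde e_{jk}-e_{jk}|\leqslant\frac32\lambda_j$, and $\tilde e_{jk}=0$ if $|e_{jk}|\leqslant\lambda_j/2$. By the Cauchy–Schwarz inequality,

$$E|\tilde e_{jk}-e_{jk}|^p\lesssim\min\{|e_{jk}|,\lambda_j\}^p+n^{-p/2}2^{-p(m+1)(j-j_0)}.$$

Sum over the $O(2^j)$ relevant indices $k$, and use (3.2), (3.3), (3.5) and (3.9). This gives

$$E\|f^{\rm non}_{n,m}-f^{(m)}\|_p\lesssim2^{j_0(m+\frac12)}n^{-\frac12}+\Big(\frac{\ln n}n\Big)^{s'}+\sum_{j=j_0+1}^{j_1}S_j,\tag{5.1}$$

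where

$$S_j=2^{j(m+\frac12-\frac1p)}\Big(\sum_k\min\{|e_{jk}|,\lambda_j\}^p\Big)^{1/p}.$$

Since $\alpha<\frac12$ and $\alpha<s'$, the first two terms of (5.1) are $O(n^{-\alpha})$ in both (i) and (ii).

Let $\rho=\frac rp(s+m+\frac12)-(m+\frac12)$, which has the sign of $r-r_*$. Bound the summand of $S_j$ in turn by $\lambda_j^p$, by $\lambda_j^{p-r}|e_{jk}|^r$ and by $|e_{jk}|^p$. With (3.4), this yields

$$S_j\lesssim2^{j(m+\frac12)}\lambda_j,\qquad S_j\lesssim\lambda_j^{1-\frac rp}2^{-j\rho},\qquad S_j\lesssim2^{-js'}.\tag{5.2}$$

In case (ii), $\rho>0$, and the second bound gives

$$\sum_{j>j_0}S_j\lesssim n^{-\frac12(1-\frac rp)}2^{-j_0\rho}\sim n^{-\frac s{2(s+m)+1}}.$$

In case (i), one has $\lambda_j\lesssim\eta$, where $\eta=(\ln n/n)^{1/2}$. If $\rho>0$, choose $2^{J(s+m+1/2)}\sim\eta^{-1}$. Use the first bound of (5.2) for $j\leqslant J$ and the second for $j>J$. Then

$$\sum_jS_j\lesssim2^{J(m+\frac12)}\eta+\eta^{1-\frac rp}2^{-J\rho}\sim\eta^{2\alpha}.$$

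If $\rho\leqslant0$, choose $2^{J(s+m+1/2-1/r)}\sim\eta^{-1}$, so that $\eta^{1-r/p}2^{-J\rho}\sim2^{-Js'}\sim\eta^{2\alpha}$. Use the second bound for $j\leqslant J$ and the third for $j>J$. The sum is $O(\eta^{2\alpha})$ when $\rho<0$, and $O(J\eta^{2\alpha})$ when $\rho=0$. Since $J\lesssim\ln n$, the theorem follows. □

**Remark 5.2.** In the Besov case, (1.2) shows that (i) is optimal for $r<r_*$ and that (ii) is optimal for $r>r_*$. The estimator in (i) does not use $s$, $r$ or $q$. The exponent $\alpha$ itself is familiar from work with smooth wavelets (compare [7, 19]); the point here is that it is reached under (H) alone. The upper bounds use the $c_l$ only through their moments, so another difference formula of the same accuracy would give the same rates. By admissibility, Beylkin's formula is the only one that also satisfies $P_j\mathcal P^m_{j+1}P_j=\mathcal P^m_j$.

**Remark 5.3.** Theorem 2.4 falls short of a complete classification. It leaves open at most $\log_2N$ values of $m$, all larger than $M_N$, for a set of $N>1500$ of density zero. We expect that $(2,2)$ is the only pair which is not admissible. By (2.9), this would follow if every interval $(N,M_N]$ with $N\geqslant8$ contained a prime having 2 as a primitive root.
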